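# How Much Variance Can Spectral Normalization Keep? A Sharp Bound for Every Symmetric Weight Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral normalization (SN) divides each weight matrix of a network by its spectral norm. Lin, Sekar and Fanti related SN to LeCun initialization by showing that, for an $m\times n$ matrix with i.i.d. symmetric entries, a normalized weight has variance at most $1/\max\{m,n\}$. In this work, we determine the largest possible variance up to second order. For $m\le n$, its supremum over all symmetric distributions is
$$\frac{1+\Theta(n^{-1/2}m^{-1/6})}{(\sqrt m+\sqrt n)^2},$$
with absolute constants. There is no assumption on the moments or the aspect ratio, and the distribution may depend on $m$ and $n$. For wide square layers, this improves the earlier bound by a factor of four. The error term is at the Tracy–Widom scale, and its order is optimal. The proof uses test vectors built from self-avoiding paths. We also obtain the sharp leading constants for bidirectional SN and for strict SN of circular convolutions.

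## 1 Introduction

Spectral normalization [22] is a standard tool for stabilizing the training of generative adversarial networks. Lin, Sekar and Fanti [18] proposed an explanation for its success: besides bounding gradients, SN sets the variance of the weights, as LeCun initialization [16] does. Their central result [18, Thm. 2] concerns a matrix $A\in\mathbb R^{m\times n}$ with i.i.d. symmetric entries, and states that
$$\operatorname{Var}\Big(\frac{a_{ij}}{\|A\|_{\rm sp}}\Big)\le\frac1{\max\{m,n\}}.\tag{1}$$
For Gaussian entries, they give a lower bound that is smaller by a factor of order $\log\min\{m,n\}$.

For Gaussian entries, classical random matrix theory removes the logarithm and identifies $(\sqrt m+\sqrt n)^{-2}$ as the asymptotic variance [5, 15]. However, (1) holds for *every* symmetric distribution, including sparse and heavy-tailed ones tailored to the size of the layer. The limit theorems of random matrix theory are not uniform over this class, so they do not replace (1). We make three contributions.

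*(1) The optimal distribution-free bound (§3).* We replace the right side of (1) by $(\sqrt m+\sqrt n)^{-2}$, with a relative error of optimal order. In particular, no symmetric i.i.d. initialization retains asymptotically more variance under SN than the Gaussian one.

*(2) The sharp constant for bidirectional SN (§4.1).* We find the largest variance under the bidirectional normalization of [18]. This also corrects the constant in [18, Thm. 3].

*(3) The sharp constant for strict SN (§4.2).* We treat normalization by the true operator norm of a circular convolution. The variance theorem of [18] does not apply to this case.

## 2 Background and Preliminaries

We write $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. A real or complex random variable $a$ is *symmetric* if $a$ and $-a$ have the same distribution. Normalizing the zero matrix returns zero. The letters $c,C$ denote positive absolute constants that may change from line to line. We set
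$$\delta_{m,n}=\max\{m,n\}^{-1/2}\min\{m,n\}^{-1/6}.$$

**Variance and stable rank.** Let $A$ have i.i.d. symmetric entries. Its distribution is invariant under negation and under permutations of rows and of columns. Therefore, as noted in [18],
$$\operatorname{Var}\Big(\frac{a_{ij}}{\|A\|_{\rm sp}}\Big)=\frac1{mn}\,\mathbb E\,\frac{\|A\|_{\rm F}^2}{\|A\|_{\rm sp}^2}.\tag{2}$$
The ratio on the right is the *stable rank* of $A$. Bounding it by $\min\{m,n\}$ gives (1).

**The norm of a random matrix.** For a fixed distribution of unit variance and proportional dimensions, the Marchenko–Pastur law [19] gives $\|A\|_{\rm sp}\ge(1-o(1))(\sqrt m+\sqrt n)$. A finite fourth moment gives the matching upper bound [26]. Tracy–Widom fluctuations are known for Gaussian entries [15, 24], for symmetric sub-Gaussian entries [10], and, for proportional dimensions, under a sharp tail condition [7]. Tail bounds at this scale appear in [3, 8, 17]. For sparse matrices, the spectral edge has a shift governed by the fourth cumulant [14]. For regularly varying tails of index below four, the largest entries determine the norm [1].

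Each of these results restricts the distribution. This leaves two questions: (1) Can some distribution, chosen according to $m$ and $n$, approach the bound (1) on square layers? (2) If not, by how much can it exceed $(\sqrt m+\sqrt n)^{-2}$?

## 3 Parameter Variance

The following theorem answers both questions.

**Theorem 1** (Optimal parameter variance of SN). *Let $m,n\ge1$, and let $A$ be an $m\times n$ matrix with i.i.d. entries from any symmetric distribution on $\mathbb R$ or $\mathbb C$. Then*
$$\operatorname{Var}\Big(\frac{a_{ij}}{\|A\|_{\rm sp}}\Big)\le\frac{1+C\delta_{m,n}}{(\sqrt m+\sqrt n)^2}.\tag{3}$$
*For real standard Gaussian entries,*
$$\operatorname{Var}\Big(\frac{a_{ij}}{\|A\|_{\rm sp}}\Big)\ge\frac{1+c\,\delta_{m,n}}{(\sqrt m+\sqrt n)^2}.\tag{4}$$
*For any real symmetric distribution of variance one whose even moments are at most those of the standard Gaussian, such as the uniform distribution, (4) holds with $-C$ in place of $c$.*

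*(Proof in App. A.)* The new part is (3). The lower bounds are short deductions from known results, and we include them to show that (3) is optimal. In terms of (2), the supremum of the expected stable rank of an $n\times n$ matrix with i.i.d. symmetric entries is
$$n/4+\Theta(n^{1/3}).$$

**Why no moment assumption is needed.** The proof has three steps.

First, the stable rank can be large only if no row is much longer than the average row. This reduces the problem to truncated entries with kurtosis at most $\min\{m,n\}$.

Second, we test $A$ on a smooth combination of self-avoiding paths of length up to order $\min\{m,n\}^{1/3}$. A path uses each entry at most once, so only low moments enter the variance calculation. This proves (3) when the kurtosis is moderate.

Third, when the kurtosis is large, the test vector fluctuates too much to give (3) directly. In that case the row norms also fluctuate. Giving more weight to the longer rows gains more, in expectation, than the fluctuations lose.

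**Consequences for weight scaling.** Lin et al. multiply the normalized weights by a factor $s$, and observe that their bounds do not determine it. Consider a layer with fan-in $n$, fan-out $m$ and a leaky ReLU of slope $\kappa$. Kaiming initialization [13] prescribes the variance $2/((1+\kappa^2)n)$. By Thm. 1, reaching it requires
$$s^2\ge\frac{2\,(1+\sqrt{m/n})^2}{(1+\kappa^2)(1+C\delta_{m,n})}$$
for every symmetric i.i.d. initialization. Equality holds asymptotically for Gaussian and uniform weights. For wide square ReLU layers, the value is $s=2\sqrt2$.

## 4 Extensions to Convolutional Layers

Let $K\in\mathbb R^{c_{out}\times c_{in}\times k_w\times k_h}$ be a kernel with i.i.d. symmetric entries. Put $k=k_wk_h$ and $\delta=\delta_{c_{in},c_{out}}$. The implementation in [22] normalizes the $c_{out}\times kc_{in}$ reshaping $K^{(1)}$, so Thm. 1 applies to it directly. We consider two other normalizations.

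### 4.1 Bidirectional Normalization

Let $K^{(2)}$ be the $c_{in}\times kc_{out}$ reshaping, with rows indexed by input channels. Bidirectional SN [18] divides $K$ by $\sigma_K=(\|K^{(1)}\|_{\rm sp}+\|K^{(2)}\|_{\rm sp})/2$.

**Theorem 2** (Optimal parameter variance of bidirectional SN). *Let*
$$V=\frac{4}{(1+\sqrt k)^2(\sqrt{c_{in}}+\sqrt{c_{out}})^2}.$$
*For every symmetric distribution, each entry of $K/\sigma_K$ has variance at most $(1+C\delta)V$. For Gaussian entries, the variance is at least $V$.*

*(Proof in App. B.)* The upper bound stated in [18, Thm. 3] is the Xavier variance [12], $2/(kc_{in}+kc_{out})$, whenever $k\ge\max\{c_{out}/c_{in},c_{in}/c_{out}\}$. That constant is not valid in general. For a Gaussian $5\times5$ kernel with $c_{out}=25c_{in}$, it equals $1/(325c_{in})$, whereas $V=1/(324c_{in})$. The ratio of the two tends to $2$ as $k=c_{out}/c_{in}\to\infty$. The order of magnitude stated in [18] is unaffected.

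### 4.2 Strict Normalization

Strict SN [9] divides $K$ by the norm of the convolution operator $\tilde K$. We take stride one and circular padding, on an input at least as large as the kernel.

**Theorem 3** (Optimal parameter variance of strict SN). *For every symmetric distribution, the average variance of the entries of $K/\|\tilde K\|_{\rm sp}$ is at most*
$$\frac{1+C\delta}{k(\sqrt{c_{in}}+\sqrt{c_{out}})^2}.$$
*For Gaussian entries and a fixed input size, this bound is attained up to a factor $1+o(1)$ as $\max\{c_{in},c_{out}\}\to\infty$.*

*(Proof in App. C.)* For Gaussian kernels with $c_{in}=c_{out}\to\infty$, strict SN thus gives a standard deviation smaller than that of [22] by the factor $2\sqrt k/(1+\sqrt k)$. No other symmetric i.i.d. distribution reduces this deficit. This agrees with the observation in [18] that strict SN needs additional scaling.

## 5 Discussion

**Related work.** Several ingredients of our proof have precedents. Slowly varying radial test functions underlie the Alon–Boppana bound [11, 23]. Ledoux and Rider [17] use a related test vector in the bidiagonal model of Gaussian matrices. Self-avoiding paths were used for spectral algorithms by Massoulié [20], and for heavy-tailed noise by Ding, Hopkins and Steurer [6]. Counting diagrams by their cycles, at a cost of $L^3/m$ per cycle, is familiar from Feldheim and Sodin [10]. The gain at large kurtosis reflects the edge shift in [14]. Brailovskaya and van Handel [3] bound the norm from above at the Tracy–Widom scale for sub-Gaussian entries. Inequality (3) bounds it from below, relative to the Frobenius norm. We know of no earlier bound at this scale that is uniform over all symmetric distributions.

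**Limitations and future directions.** We have not optimized the constant $C$, and the value given by the proof is large. For small layers, (1) may therefore be the better bound. We do not know whether Gaussian entries also maximize the coefficient of $\delta_{m,n}$, or whether symmetry can be weakened to zero mean. Finally, our results concern initialization. They cannot hold for arbitrary weights, since orthogonal matrices have full stable rank.

## A Proof of Thm. 1

By transposing, assume $m\le n$. Write
$$\sigma=\sqrt m+\sqrt n,\qquad w=\sqrt{mn},\qquad \gamma=\sqrt{m/n},\qquad \ell=\log m,$$
$$\lambda=\|A\|_{\rm sp}^2,\qquad \rho=\|A\|_{\rm F}^2/(mn),\qquad \Lambda=\lambda/\rho,$$
with $\Lambda=\infty$ if $A=0$. By (2), the variance equals $\mathbb E(1/\Lambda)$. Note that $\delta_{m,n}=\gamma m^{-2/3}$ and $w=\gamma n$.

**Upper bound.** Define the $1$-Lipschitz function
$$\psi(t)=\min\{t_-,3\}-\tfrac15\min\{t_+,1\},$$
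where $t_\pm=\max\{\pm t,0\}$, and put $\Phi(A)=\psi((\Lambda-\sigma^2)/w)$. Since $\Lambda\ge n\ge\sigma^2-3w$ and $\sigma^2+w\le5n$, we have
$$\sigma^2/\Lambda\le1+\gamma\,\Phi(A).$$
It therefore suffices to prove
$$\mathbb E\,\Phi(A)\le Cm^{-2/3}.\tag{5}$$
As $\Phi\le3$, we may assume that $m$ exceeds a large absolute constant. We make this assumption in all the lemmas below.

Call a symmetric distribution *regular* if
$$\mathbb E|a|^2=1,\qquad |a|^2\le\ell w,\qquad \mu:=\mathbb E|a|^4\le m .$$

**Lemma 1.** *For any symmetric distribution, either $\mathbb E\Phi(A)\le C/m$, or there is a matrix $A'$ with i.i.d. regular entries such that $\mathbb E\Phi(A)\le\mathbb E\Phi(A')+C/m$.*

(Proof in App. A.1.) So we may assume that the entries are regular. Put $Z=(\lambda-\sigma^2)/w$.

**Lemma 2.** *There is an absolute constant $C_0\ge3$ such that, for regular entries and every integer $2\le L\le m^{1/3}/100$,*
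$$\mathbb P\Big(Z<-\frac{C_0}{L^2}\Big)\le C\Big(\frac{L^3}{m}+\frac{\ell\mu L^4}{m^2}+\frac{\mu^2L^5}{m^3}\Big).$$

**Lemma 3.** *For regular entries with $\mu\ge m^{5/8}$, we have $\mathbb E\min\{Z_+,1\}\ge c\,m^{-3/8}\ell^{-5}$.*

(Proofs in Apps. A.2 and A.4.)

The value $\psi((t-\sigma^2)/w)$ depends only on $\min\{t,5n\}$. Moreover, $|\min\{\Lambda,5n\}-\min\{\lambda,5n\}|\le5n|\rho-1|$. Since $\mathbb E\rho=1$ and $\operatorname{Var}\rho\le\mu/w^2$, we get
$$\mathbb E\Phi(A)\le\mathbb E\psi(Z)+5\sqrt\mu/m.\tag{6}$$
For a power of two $L_*\ge2$, a dyadic decomposition gives
$$\mathbb E\min\{Z_-,3\}\le\frac{C_0}{L_*^2}+\sum_{L=2,4,\dots,L_*}\frac{4C_0}{L^2}\,\mathbb P\Big(Z<-\frac{C_0}{L^2}\Big).\tag{7}$$

Suppose $\mu\le m^{5/8}$. Then the bound in Lemma 2 is at most $CL^3/m$. Taking $L_*$ of order $m^{1/3}$ makes (7) at most $Cm^{-2/3}$. Also $\sqrt\mu/m\le m^{-11/16}\le m^{-2/3}$, so (6) gives (5).

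Suppose $m^{5/8}<\mu\le m$. Then the bound in Lemma 2 is at most $C(\ell L^4+L^5)/m$. Taking $L_*$ of order $m^{1/5}$ makes (7) at most $Cm^{-2/5}$. By (6) and Lemma 3,
$$\mathbb E\Phi(A)\le Cm^{-2/5}+5m^{-1/2}-c\,m^{-3/8}\ell^{-5}.$$
This is negative for large $m$, because $3/8<2/5$. This proves (5), and hence (3).

**Lower bound.** Let the entries be real and symmetric, with variance one and with even moments at most those of the standard Gaussian. By [3, Thms. 1.4 and 1.6],
$$\mathbb P(\|A\|_{\rm sp}>\sigma+tm^{-1/6})\le Ce^{-ct^{3/2}}\quad(0\le t\le m^{1/6}\sqrt n),$$
$$\mathbb P(\|A\|_{\rm sp}>\sigma+1+t)\le2me^{-t^2/2}\quad(t\ge0).$$
Use the first bound, together with monotonicity, for deviations up to $3\sqrt n$, and the second for larger deviations. Integration gives $\mathbb E(\|A\|_{\rm sp}-\sigma)_+^4\le Cm^{-2/3}$, and hence
$$\mathbb E(\lambda-\sigma^2)_+^2\le C(n\delta_{m,n})^2.\tag{8}$$
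By Cauchy–Schwarz, $\mathbb E(1/\Lambda)\ge(\mathbb E\sqrt\rho)^2/\mathbb E\lambda$. The inequality $\sqrt\rho\ge1+\frac12(\rho-1)-\frac12(\rho-1)^2$ gives $\mathbb E\sqrt\rho\ge1-1/(mn)$. With (8), this proves the last claim of the theorem.

For Gaussian entries, $\Lambda$ and $\rho$ are independent. Thus $\mathbb E(1/\Lambda)\ge1/\mathbb E\Lambda=1/\mathbb E\lambda$, and (4) follows once we show
$$\mathbb E\lambda\le\sigma^2-c\,n\delta_{m,n}.\tag{9}$$
By [24, Thm. 1.4], $w^{1/3}\sigma^{-4/3}(\lambda-\sigma^2)$ converges to the Tracy–Widom law $TW_1$ as $m\to\infty$, with $n\ge m$ arbitrary. This law has negative mean, approximately $-1.2065$ [2]. The scale $\sigma^{4/3}w^{-1/3}$ is of order $n\delta_{m,n}$, so the positive parts are uniformly integrable by (8). Fatou's lemma, applied to the negative parts, gives (9) for all $n\ge m\ge m_1$, with $m_1$ absolute.

For the remaining $m$, let $G_k$ be a standard Gaussian vector in $\mathbb R^k$, and let $e_k=\mathbb E|G_k|$. We have $\operatorname{Cov}(|G_k|,|G_k|^2)=e_k$ and $\operatorname{Var}|G_k|^2=2k$. Hence $e_k^2\le2k(k-e_k^2)$, which gives $e_k^2\le k-\frac13$. Gordon's inequality $\mathbb E\|A\|_{\rm sp}\le e_m+e_n$ (see [5]) and the Gaussian Poincaré inequality now yield
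$$\mathbb E\lambda\le(e_m+e_n)^2+1\le\sigma^2-\frac{\gamma^{-1}+\gamma-1}{3}\le\sigma^2-\frac{w}{6m}.$$
Since $n\delta_{m,n}=wm^{-2/3}$, this gives (9) for $m<m_1$. ∎

### A.1 Proof of Lemma 1

Let $X=|a|^2$ and $D_i=\sum_j|a_{ij}|^2$. Let $D^*$ and $\bar D=n\rho$ be the maximum and the average of the $D_i$. Outside the event $\mathcal B=\{\Lambda<\sigma^2+w\}$, the function $\Phi$ takes its minimum value $-1/5$. On $\mathcal B$, we have
$$D^*\le\lambda<(1+4\gamma)\bar D.\tag{10}$$
If $\mathbb P(\mathcal B)\le C/m$, the first alternative of the lemma holds.

Suppose first that $n\mathbb P(X>0)\le\ell^{-2}$. By Chebyshev's inequality, with probability $1-C/m$ at most $m/100$ rows are nonzero. Then (10) fails, so $\mathbb P(\mathcal B)\le C/m$.

Otherwise, for $s>0$ put $X_s=\min\{X,\ell s\}$ and
$$F_1(s)=n\,\mathbb EX_s^2/s^2,\qquad F_2(s)=w\,\mathbb EX_s/s.$$
Both functions are continuous and vanish at infinity, and $F_1(0+)>1$. Fix $s$ with $\max\{F_1(s),F_2(s)\}=1$. Let
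$$D_i'=\sum_j\min\{|a_{ij}|^2,\ell s\},\qquad d=\mathbb ED_i'.$$
Then $\operatorname{Var}D_i'\le s^2$, $\gamma d\le s$, and $n\mathbb P(X>\ell s)\le\ell^{-2}$.

Call a row *large* if it contains an entry with $|a_{ij}|^2>\ell s$. With probability $1-C/m$, all of the following hold:

1. At most $m/100$ rows are large.
2. $\frac1m\sum_i(D_i'-d)_+\le2s$.
3. Every large row has $D_i\ge d+20s$.

The first two follow from Chebyshev's inequality. For the third, recall that independent nonnegative variables $Y_j$ satisfy [21]
$$\mathbb P\Big(\sum_j(Y_j-\mathbb EY_j)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_j\mathbb EY_j^2}\Big).$$
Given that $|a_{ij}|^2>\ell s$, the other $n-1$ terms of $D_i'$ have total mean at least $d-s$. Apply the inequality to them with $t=(\ell-21)s$. By a union bound over $(i,j)$, property 3 fails with probability at most $m\ell^{-2}e^{-(\ell-21)^2/2}\le1/m$.

We claim that, under properties 1 and 2,
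$$D^*\ge d+20s\quad\Longrightarrow\quad\mathcal B\text{ does not occur}.\tag{11}$$
Indeed, in this situation $\bar D\le d+2s+(D^*-d)/100$. Using $\gamma d\le s$ and $\gamma\le1$, we get
$$(1+4\gamma)\bar D\le d+14s+(D^*-d)/20<D^*,$$
which contradicts (10).

**Case $F_2(s)=1$.** Obtain $A'$ by reducing each modulus larger than $\sqrt{\ell s}$ to that value, keeping the phase, and then multiplying the matrix by $\sqrt{w/s}$. Its entries are regular; in particular, their fourth moment is $mF_1(s)\le m$. If properties 1–3 and $\mathcal B$ hold, then (11) shows that no row is large. In that event $A'$ is a multiple of $A$. Thus $\Phi(A)\le\Phi(A')$ with probability $1-C/m$, which gives the second alternative.

**Case $F_1(s)=1$.** Since $\mathbb EX_s\le s/w$, we have $\operatorname{Var}D_i'\ge s^2(1-1/m)$. Split a row into $B=6400$ blocks, each of size at least $n/(2B)$. Let $Y$ be the centered contribution of one block to $D_i'$. Its variance $\tau^2$ is at least $s^2/(4B)$. Each centered summand lies in $[-s/w,\ell s]$, so
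$$\mathbb EY^3\ge-(s/w)\tau^2\ge-\tau^3/2,\qquad\mathbb EY^4\le3\tau^4+\ell^2s^2\tau^2\le C\ell^2\tau^4.$$
As $\mathbb E|Y|^3\ge\tau^3$, it follows that $\mathbb EY_+^3\ge\tau^3/4$. By Hölder's inequality,
$$\tau^3/8\le(\mathbb EY^4)^{3/4}\,\mathbb P(Y>\tau/2)^{1/4},$$
so $\mathbb P(Y>\tau/2)\ge c\ell^{-6}$. The blocks are independent and $\sqrt B/4=20$. Therefore
$$\mathbb P(D_i'\ge d+20s)\ge(c\ell^{-6})^B\ge m^{-1/2}.$$
With probability at least $1-e^{-\sqrt m}$, some row has this property. By (11), $\mathbb P(\mathcal B)\le C/m$. ∎

### A.2 Proof of Lemma 2

**Path matrices.** Consider the complete bipartite graph on the rows and columns of $A$. Let
$$H=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$$
be indexed by its vertices, so that $\|H\|_{\rm sp}=\|A\|_{\rm sp}$. A *path* $p=(x_0,\dots,x_k)$ has distinct vertices and starts at a row $x_0$, called its root. We write $p:x_0\to x_k$ and $|p|=k$, allowing $k=0$. Let $N_k=m$ for even $k$, and $N_k=n$ for odd $k$. For a real sequence $\xi=(\xi_k)_{k\ge0}$, define
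$$a_p=\prod_{j=1}^{|p|}\frac{H_{x_jx_{j-1}}}{\sqrt{N_j}},\qquad R[\xi]_{yz}=\sum_{p:z\to y}\xi_{|p|}\,a_p.$$
Thus $R[\xi]$ is an $(m+n)\times m$ matrix. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm of such matrices.

The number of paths of length $k$ from a given root is $\pi_k\prod_{j=1}^kN_j$, where, for the lengths used below,
$$\pi_k=\prod_{j=1}^k\Big(1-\frac{\lfloor j/2\rfloor}{N_j}\Big)\in\Big[1-\frac{k^2}m,\,1\Big].$$

Multiplication by $H$ appends one step to a path. This step reaches a new vertex, reverses the last step, or closes a cycle. Separating the three cases gives
$$HR[\xi]=R[J\xi]+T[\xi]+Q[\xi],\tag{12}$$
where $\xi_{-1}=0$ and
$$(J\xi)_k=\sqrt{N_k}\,\xi_{k-1}+\frac{N_{k+1}-\lceil k/2\rceil}{\sqrt{N_{k+1}}}\,\xi_{k+1},$$
$$T[\xi]_{yz}=\sum_{p:z\to y}\frac{\xi_{|p|+1}\,a_p}{\sqrt{N_{|p|+1}}}\sum_{x\notin p}\big(|H_{yx}|^2-1\big),\qquad
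Q[\xi]_{yz}=\sum_x\sum_{\substack{p:z\to x,\ y\in p\\ xy\text{ not an edge of }p}}\xi_{|p|}H_{yx}a_p.$$
Here $x$ ranges over the side opposite to $y$. A reversal contributes the factor $|H_{yx}|^2$. Its mean gives the second term of $J$, and its centered part gives $T$.

Call $\xi$ *admissible* if $|\xi_k|\le L^{-1/2}$ for all $k$, and $\xi$ is supported on indices $k\le2L$ of a single parity.

**Lemma 4.** *Let the entries be regular, let $2\le L\le m^{1/3}/100$, and let $\xi,\eta$ be admissible. Then:*

*(a) $\mathbb E\|R[\xi]\|^2=m\sum_k\xi_k^2\pi_k$ and $\operatorname{Var}\|R[\xi]\|^2\le CmL^3$.*

*(b) $\mathbb E|\langle R[\eta],Q[\xi]\rangle|^2\le Cm^2/L$.*

*(c) $\mathbb E|\langle R[\eta],T[\xi]\rangle|^2\le C(\ell\mu m+\mu^2L)$.*

(Proof in App. A.3.)

**Test vectors.** Let $\varphi(l)=L^{-1/2}\sin^2(\pi l/L)$ for $0\le l\le L$, and $\varphi(l)=0$ for all other integers. Then $\sum_l\varphi(l)^2\in[\frac38,\frac12]$. The first and second differences of $\varphi$ are $O(L^{-3/2})$ and $O(L^{-5/2})$, respectively. Define admissible sequences $f$ and $h$, supported on even and odd indices respectively, by
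$$f_{2l}=\varphi(l),\qquad h_{2l+1}=\frac{\sqrt n\,\varphi(l)+\sqrt m\,\varphi(l+1)}{\sigma}.$$
Substitution gives
$$(Jf)_{2l+1}=\sigma h_{2l+1}-\frac{l+1}{\sqrt m}\varphi(l+1),$$
$$(Jh)_{2l}=\sigma f_{2l}+\frac w\sigma\big(\varphi(l-1)-2\varphi(l)+\varphi(l+1)\big)-\frac l{\sqrt n}h_{2l+1}.$$
Put $\varepsilon=\sqrt m/L^2$. Since $w/\sigma\le\sqrt m$ and $L/\sqrt m\le\varepsilon$, we have
$$Jf=\sigma h+C\varepsilon h',\qquad Jh=\sigma f+C\varepsilon f'$$
for some admissible $f',h'$.

Let $u=R[f]$ and $v=R[h]$. Apply Lemma 4 and Chebyshev's inequality, noting that $(\varepsilon m)^2=m^3/L^4$. Outside an event whose probability satisfies the bound in Lemma 2, the following hold:

- $\|u\|^2\ge cm$.
- The matrices $u,v,R[f'],R[h']$ have norm at most $C\sqrt m$.
- The products $\langle v,T[f]\rangle$, $\langle v,Q[f]\rangle$, $\langle u,T[h]\rangle$, $\langle u,Q[h]\rangle$ have modulus at most $\varepsilon m$.

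Then (12) gives
$$\operatorname{Re}\langle v,Hu\rangle\ge\sigma\|v\|^2-C\varepsilon m,\qquad\operatorname{Re}\langle u,Hv\rangle\ge\sigma\|u\|^2-C\varepsilon m.$$
Both left sides are at most $\|A\|_{\rm sp}\max\{\|u\|^2,\|v\|^2\}$. The inequality belonging to the larger of the two norms yields $\|A\|_{\rm sp}\ge\sigma-C\varepsilon$. Hence $\lambda\ge\sigma^2-2C\sigma\varepsilon\ge\sigma^2-C_0w/L^2$. ∎

### A.3 Proof of Lemma 4

The sign of any one entry can be flipped without changing the distribution of $A$ or any modulus. Therefore, a term has mean zero if some edge occurs in it an odd number of times. Two paths with the same root and the same edges coincide, which gives the mean in (a).

Each second moment expands into a sum over *configurations*. A configuration consists of paths $p,q$ with root $z$, paths $p',q'$ with root $z'$, and possibly two distinguished edges $e,e'$. Let $\Gamma$ be the union of the four paths, together with $e,e'$ in part (b). The *multiplicity* of an edge is its number of occurrences in this union. In each case below, only configurations with the following properties contribute:

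$(*)$ $\Gamma$ is connected, all multiplicities are $2$ or $4$, and every column of $\Gamma$ lies on at least two of the four paths.

The graph $\Gamma=(V,E)$ has at most $10L$ vertices. Let $g=|E|-|V|+1$ be its cycle rank, and let $E_4$ be the set of edges of multiplicity $4$. The *shape* of a configuration is its orbit under permutations of the rows and of the columns.

**Weight of a shape.** Give a configuration the weight $\mu^{|E_4|}$ times the product of all the factors $N_j^{-1/2}$ in its four paths. Let $t$ be the total length of the paths, and let $\nu_x$ be the number of paths through the column $x$. The configurations of one shape have total weight at most
$$\mu^{|E_4|}\,m^{|V|-t/2}\prod_{\text{columns }x\in V}(m/n)^{\nu_x/2-1}.$$
By $(*)$, the last product is at most $1$. In parts (a) and (c), $t=2|E|+2|E_4|$, so the total weight is at most
$$m^{1-g}(\mu/m)^{|E_4|}\le m^{1-g}.\tag{13}$$
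If some column lies on all four paths, we gain a further factor $m/n$. In part (b), $t$ is smaller by $2$, so (13) is multiplied by $m$.

**Number of shapes.** Suppose $\Gamma$ has $\alpha+\beta$ labeled marked vertices, not necessarily distinct, where $\alpha\ge2$ and every leaf is among the first $\alpha$ marks. Up to isomorphism, there are at most
$$(10L)^{3g+2\alpha+\beta-3}$$
such marked graphs of cycle rank $g$. To see this, build $\Gamma$ as follows. Each choice has at most $10L$ values.

1. Join the first two marks by a path, and choose its length.
2. Join each of the next $\alpha-2$ marks to the current graph by a shortest path. Choose its length and its attachment point.
3. While edges remain, start at a vertex of the current graph and follow unused edges until a previously seen vertex is reached. The walk cannot get stuck, because all leaves are already present. Choose its start, its number of new vertices, and its end. Each such walk raises the cycle rank by one, so there are $g$ of them.
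4. Choose the positions of the other $\beta$ marks.

Since $z$ is a row, the graph determines which vertices are columns. A path in $\Gamma$ with given endpoints has at most $2^g$ possible routes, because the edge sets of two routes differ by an element of the binary cycle space.

Next, $\sum_x(\deg x-2)=2g-2$. Thus, when there are at most two leaves, every degree is at most $2g+2$, and the degrees that are at least $3$ sum to at most $6g$. Using this, we will specify all endpoints and distinguished edges by the marks and at most $(6g+2)^2$ further possibilities. Since $L\le m^{1/3}/100$, we obtain
$$\sum_{\text{shapes}}m^{1-g}\le m(10L)^{2\alpha+\beta-3}\sum_{g\ge0}(6g+2)^2\Big(\frac{16(10L)^3}m\Big)^g\le CmL^{2\alpha+\beta-3}.\tag{14}$$
In every part, the four coefficients from $\xi$ and $\eta$ contribute a factor of at most $L^{-2}$.

**Part (a).** We sum the covariances of $a_p\bar a_q$ and $a_{p'}\bar a_{q'}$, where $p,q:z\to y$ and $p',q':z'\to y'$. The covariance vanishes if $\Gamma$ is disconnected or has an edge of odd multiplicity. Otherwise $(*)$ holds, and the modulus of the covariance is at most twice the weight. Mark $z,z',y,y'$, so that $(\alpha,\beta)=(4,0)$. By (13) and (14), the sum is at most $CL^{-2}\cdot mL^5$.

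**Part (b).** Here $p:z\to x$ and $q:z\to y$, and the edge $e=xy$ closes a cycle with $p$. The primed objects satisfy the same conditions. Each of $p+e$, $q$, $p'+e'$, $q'$ uses an edge at most once, so contributing multiplicities are $2$ or $4$. Since $p+e$ has the same vertices as $p$, every column lies on at least two paths. If $\Gamma$ were disconnected, evenness would force $q$ to have the same edges as $p+e$. This is impossible, because $p+e$ contains a cycle. So $(*)$ holds.

The vertices $x,y,x',y'$ lie on cycles, so only $z,z'$ can be leaves. Either $y=z$ or $y$ has degree at least $3$. The pair $(y,e)$ therefore has at most $6g+2$ values, and so does $(y',e')$. With $(\alpha,\beta)=(2,0)$, the sum is at most $CL^{-2}\cdot m\cdot mL$.

**Part (c).** Here $p,q:z\to y$, and $e=yx$ with $x\notin p$ carries the factor $|H_{yx}|^2-1$. The primed objects satisfy the same conditions. Since $\xi$ has a single parity, $y$ and $y'$ lie on the same side. Each term has a prefactor $1/N$, where $N\in\{m,n\}$ is the size of the other side.

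As $e$ is not on $p$, its multiplicity in a contributing term is $0$ or $2$. The same holds for $e'$. If $e\ne e'$ and one of them lies outside $\Gamma$, the term has mean zero. Three cases remain.

*Case 1: $e\ne e'$, and both lie in $\Gamma$.* If $\Gamma$ were disconnected, then $p=q$ would be the component of $y$, and it would contain $e$. This is impossible, so $(*)$ holds. Unless $y=z$, the vertex $y$ meets both $e$ and the last edge of $p$; similarly for $y'$. Hence only $z,z'$ can be leaves. Mark $y,y'$ as well, so that $(\alpha,\beta)=(2,2)$. Each distinguished edge has at most $2g+2$ positions, and contributes at most $\mathbb E\big[|a|^2\big||a|^2-1\big|\big]\le2\mu$. The total is at most
$$CL^{-2}\,\frac{\mu^2}m\,mL^3=C\mu^2L.$$

*Case 2: $e=e'$ lies in $\Gamma$.* Then $y=y'$, so $(*)$ holds. As in Case 1, only $z,z'$ can be leaves, and $e$ has at most $2g+2$ positions given $y$. Take $(\alpha,\beta)=(2,1)$. The edge $e$ contributes at most $\mathbb E[|a|^2(|a|^2-1)^2]\le\ell w\mu$. If $y$ is a row, the prefactor is $1/n$. If $y$ is a column, it lies on all four paths, and the additional factor $m/n$ turns the prefactor $1/m$ into $1/n$. Since $w\le n$, the total is at most
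$$CL^{-2}\,\ell\mu\,mL^2=C\ell\mu m.$$

*Case 3: $e=e'$ lies outside $\Gamma$.* Again $y=y'$ and $(*)$ holds. Sum over $x$ first. There are at most $N$ choices, and each contributes at most $\mu/N$. This leaves a sum over the four paths, multiplied by $\mu$.

If all leaves lie in $\{z,z'\}$, take $(\alpha,\beta)=(2,1)$ to get $C\mu m$. Otherwise $y$ is a leaf different from $z,z'$. All four paths then use the edge at $y$, so (13) gains a factor $\mu/m$. Taking $(\alpha,\beta)=(3,0)$ gives $CL^{-2}\mu(\mu/m)mL^3=C\mu^2L$. ∎

### A.4 Proof of Lemma 3

Take $L=\lfloor m^{1/5}\rfloor$ and $u=R[f]$ from App. A.2. Since $f$ is supported on even indices, we may regard $u$ as an $m\times m$ matrix.

Let $\chi(t)$ equal $1$ for $t\le n-3\ell w$, equal $2$ for $t\ge n+3\ell w$, and be linear in between. With $D_i=\sum_j|a_{ij}|^2$, define
$$W_i=\chi(D_i),\qquad \hat u_{iz}=W_iu_{iz}.$$
For a generic row, write $X_1,\dots,X_n$ for the squared moduli, $D$ for their sum, and $W=\chi(D)$. Define the size-biased expectations
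$$\mathbb E_1[\,\cdot\,]=\mathbb E[X_1\,\cdot\,],\qquad \mathbb E_2[\,\cdot\,]=\mathbb E[X_1X_2\,\cdot\,].$$
Since $W$ is nondecreasing in $X_2$, we have $\mathbb E_2W\ge\mathbb E_1W$. Put $S=\sum_l\varphi(l)^2\pi_{2l}\in[\frac18,\frac12]$.

**The quadratic form.** The $W_i$ depend only on moduli. So terms in which an edge occurs an odd number of times still have mean zero. Every path in $u$ has positive length, and hence has exactly one edge in its final row. This gives
$$\mathbb E\|\hat u\|^2=mS\,\mathbb E_1W^2.$$
Next,
$$\|A^*\hat u\|^2=\sum_{i,z}D_iW_i^2|u_{iz}|^2+\sum_{i\ne i'}\sum_{j,z}\sum_{\substack{p:z\to i\\q:z\to i'}}W_iW_{i'}\,f_{|p|}f_{|q|}\,H_{i'j}H_{ji}\,a_p\bar a_q,$$
where $j$ ranges over the columns. The first sum has mean $mS\,\mathbb E_1[DW^2]$. A term of the second sum contributes only if the edge sets of $p$ and $q$ have symmetric difference $\{ij,i'j\}$. There are three possibilities.

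1. *Both edges lie on the same path.* Then $q=(p,j,i')$ or $p=(q,j,i)$. In the first case, $H_{i'j}H_{ji}a_p=w\,a_q$, and $q$ has two edges in row $i$ and one in row $i'$. The second case is symmetric. The total is
$$2mw\,\mathbb E_2W\,\mathbb E_1W\sum_l\varphi(l)\varphi(l+1)\pi_{2l+2}.$$

2. *The edge $ij$ lies on $p$, and $i'j$ lies on $q$.* These are the last edges, so the paths differ only in their last vertex. Then $H_{i'j}H_{ji}a_p\bar a_q=|H_{i'j}|^2|a_p|^2$. The total is
$$m(\mathbb E_1W)^2\sum_l\varphi(l)^2\pi_{2l}\,(m-l-1).$$

3. *The edge $i'j$ lies on $p$, and $ij$ lies on $q$.* Then $|p|=|q|$, and every edge occurs exactly twice in the term. The path $q$ is determined by $p$ and the choice of one of its at most $2L$ edges. The total has modulus at most $CmL$.

We have $\sum_l\varphi(l)\varphi(l+1)=\sum_l\varphi(l)^2-O(L^{-2})$, because the difference is half the sum of the squared increments of $\varphi$. Also $\pi_k=1-O(L^2/m)$. Using $\sigma^2=n+m+2w$, we obtain
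$$\mathbb E\big[\|A^*\hat u\|^2-\sigma^2\|\hat u\|^2\big]\ge mS\Delta-Cw\,m^{3/5},\tag{15}$$
where
$$\Delta=\mathbb E_1[(D-n)W^2]-(2w+m)\operatorname{Var}_1W.$$

**The gain.** We have $\mathbb E_1D\ge n$. Moreover, $\chi\ge1$ is nondecreasing, with Lipschitz constant $1/(6\ell w)$. Writing covariances in terms of an independent copy of $D$ gives
$$\mathbb E_1[(D-n)W^2]\ge\operatorname{Cov}_1(D,W^2)\ge2\operatorname{Cov}_1(D,W),\qquad\operatorname{Var}_1W\le\frac{\operatorname{Cov}_1(D,W)}{6\ell w}.$$
Hence $\Delta\ge\operatorname{Cov}_1(D,W)=\sum_j\operatorname{Cov}_1(X_j,W)$.

Under $\mathbb E_1$, the $X_j$ remain independent, and only the distribution of $X_1$ changes. The covariance of $X_j$ and $W$, given the other variables, is always nonnegative. For $j\ge2$, it equals $(\mu-1)/(6\ell w)$ on the event $|D-X_j-n|\le2\ell w$, where $W$ is linear in $X_j$. This event has probability at least $1/2$ by Chebyshev's inequality, since $X_1\le\ell w$ and the other $n-2$ terms have total variance at most $w^2$. Therefore
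$$\Delta\ge\frac{(n-1)(\mu-1)}{12\ell w}\ge\frac{c\,w\,m^{-3/8}}{\ell}.$$
Let $U=\|u\|^2$. The expression inside the expectation in (15) is at most $4wZ_+U$. Since $5/8>3/5$, we conclude that
$$\mathbb E[Z_+U]\ge c\,m^{5/8}/\ell.\tag{16}$$

**Removing large values.** We use the following matrix moment inequality, which follows from [4, Thm. A.1] by symmetrization. If $Y_j$ are independent centered Hermitian $m\times m$ matrices and $r\ge\max\{2,2\log m\}$, then
$$\Big(\mathbb E\Big\|\sum_jY_j\Big\|_{\rm sp}^r\Big)^{1/r}\le C\sqrt r\,\Big\|\sum_j\mathbb EY_j^2\Big\|_{\rm sp}^{1/2}+Cr\Big(\mathbb E\max_j\|Y_j\|_{\rm sp}^r\Big)^{1/r}.$$
Take $r=\lceil2\ell\rceil$ and $Y_j=A_jA_j^*-I$, where $A_j$ is the $j$-th column of $A$. Then $\sum_j\mathbb EY_j^2=n(m+\mu-2)I$ has norm at most $2w^2$.

For the last term, expand $\mathbb E\|A_j\|^{2r}$ over the at most $r^r$ partitions of $\{1,\dots,r\}$. A singleton block contributes at most $m\le\gamma\ell w$. A block of size $b\ge2$ contributes at most $m\mu(\ell w)^{b-2}\le\gamma^2(\ell w)^b$. Every partition therefore contributes at most $\gamma^2(\ell w)^r$, and so
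$$\sum_j\mathbb E\|A_j\|^{2r}\le m(r\ell w)^r.$$
Since $\|Y_j\|_{\rm sp}\le1+\|A_j\|^2$ and $wZ_+\le\|\sum_jY_j\|_{\rm sp}$, we get $(\mathbb EZ_+^r)^{1/r}\le C\ell^3$. Thus
$$\mathbb E[Z_+^2;\,Z>\ell^4]\le\ell^8(C/\ell)^r\le m^{-2}.$$

By Lemma 4(a), $\mathbb EU\le m/2$ and $\operatorname{Var}U\le Cm^{8/5}$. Hence $\mathbb EU^2\le Cm^2$ and $\mathbb E[U;\,U>m]\le4\operatorname{Var}(U)/m\le Cm^{3/5}$. Splitting the expectation and applying Cauchy–Schwarz on $\{Z>\ell^4\}$ gives
$$\mathbb E[Z_+U]\le m\,\mathbb E\min\{Z_+,\ell^4\}+C\ell^4m^{3/5}+C.$$
Together with (16), this shows $\mathbb E\min\{Z_+,\ell^4\}\ge c\,m^{-3/8}/\ell$. The lemma follows, since $\min\{Z_+,1\}\ge\ell^{-4}\min\{Z_+,\ell^4\}$. ∎

## B Proof of Thm. 2

Let $s_i=\|K^{(i)}\|_{\rm sp}$, and let $\rho$ be the mean square of the entries of $K$. Put
$$\sigma_1=\sqrt{c_{out}}+\sqrt{kc_{in}},\qquad\sigma_2=\sqrt{c_{in}}+\sqrt{kc_{out}},$$
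so that $V=4/(\sigma_1+\sigma_2)^2$. Permuting input channels, output channels or spatial positions preserves $s_1$ and $s_2$. Hence every normalized entry has variance $\mathbb E[4\rho/(s_1+s_2)^2]$.

**Upper bound.** By convexity of $t\mapsto t^{-2}$,
$$\frac{4\rho}{(s_1+s_2)^2}\le V\sum_{i=1}^2\frac{\sigma_i}{\sigma_1+\sigma_2}\cdot\frac{\sigma_i^2\rho}{s_i^2}.$$
Since $\delta_{m,n}$ is nonincreasing in each argument, (2) and (3) give $\mathbb E[\sigma_i^2\rho/s_i^2]\le1+C\delta$.

**Lower bound.** For standard Gaussian entries, $\sigma_K^2/\rho$ is independent of $\rho$. By Jensen's inequality, the variance is at least $1/\mathbb E\sigma_K^2$. By (9), $\mathbb Es_i^2\le\sigma_i^2$. Minkowski's inequality then gives $\mathbb E\sigma_K^2\le1/V$. ∎

## C Proof of Thm. 3

Let $P$ be the number of input pixels, and let $\sigma=\sqrt{c_{in}}+\sqrt{c_{out}}$. Write $K_t$ for the $c_{out}\times c_{in}$ slice of $K$ at spatial position $t$. For each of the $P$ frequencies $\theta$, put $\hat K(\theta)=\sum_te^{-\mathrm i\langle\theta,t\rangle}K_t$. The Fourier transform block-diagonalizes $\tilde K$, so $\|\tilde K\|_{\rm sp}=\max_\theta\|\hat K(\theta)\|_{\rm sp}$ [25].

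**Upper bound.** By Parseval's identity, $\|K\|_{\rm F}^2=P^{-1}\sum_\theta\|\hat K(\theta)\|_{\rm F}^2$. The average variance is therefore
$$\frac1{kc_{in}c_{out}}\,\mathbb E\frac{\|K\|_{\rm F}^2}{\|\tilde K\|_{\rm sp}^2}\le\frac1{kP}\sum_\theta\frac1{c_{in}c_{out}}\,\mathbb E\frac{\|\hat K(\theta)\|_{\rm F}^2}{\|\hat K(\theta)\|_{\rm sp}^2}.$$
Each $\hat K(\theta)$ has i.i.d. symmetric complex entries. By (2) and (3), the right side is at most $(1+C\delta)/(k\sigma^2)$.

**Lower bound.** Let the entries be standard Gaussian. As in App. B, the average variance is at least $1/\mathbb E\|\tilde K\|_{\rm sp}^2$. An entry $\zeta$ of $\hat K(\theta)$ is a centered complex Gaussian with $|\mathbb E\zeta^2|\le\mathbb E|\zeta|^2=k$. By Wick's formula, its mixed moments are dominated in modulus by those of a real Gaussian of variance $k$.

Let $G$ be a standard real Gaussian $c_{out}\times c_{in}$ matrix. Expanding the trace and using Gaussian concentration gives, for every integer $r\ge1$,
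$$\mathbb E\|\tilde K\|_{\rm sp}^{2r}\le Pk^r\,\mathbb E\operatorname{tr}(GG^{\rm T})^r\le Pk^r\sigma^2(\sigma+C\sqrt r)^{2r}.$$
Taking $r=\lceil\sigma\rceil$ yields $\mathbb E\|\tilde K\|_{\rm sp}^2\le(1+o(1))k\sigma^2$ as $\sigma\to\infty$. ∎
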